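\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{example}{Example}

\newcommand{\up}{{<}}
\newcommand{\eq}{{=}}
\newcommand{\dn}{{>}}
\newcommand{\Lang}{\mathcal{L}_\sigma}
\newcommand{\Con}[1]{\textnormal{\textsc{#1}}}
\newcommand{\exend}{\hfill$\triangle$}

\title{Counting the Time Series that Attain a Sharp Bound:\\ Three Growth Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many time series attain a sharp bound of a time-series constraint. Take any regular expression, and consider either bound on the number of its patterns, either bound on their total width, the upper bound on their largest width, or the lower bound on their smallest width. Let $\lambda(m)$ be the exponential growth rate, in the length, of the number of time series over $m$ values that attain the bound. We prove that, as $m$ tends to infinity in a residue class of a suitable modulus, $\lambda(m)$ is asymptotic to $c\,m^\alpha$, is asymptotic to $c\,(m/\ln m)^\alpha$, or converges. The exponent $\alpha$ is a rational number in $(0,1]$, and every such number occurs in both of the first two regimes.
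\end{abstract}

\section{Introduction}

A time-series constraint links a sequence of integer variables to a result variable $N$. In the framework of Beldiceanu, Carlsson, Douence and Simonis~\cite{BCDS}, consecutive values are compared to form a word over $\Sigma=\{\up,\eq,\dn\}$, and the maximal occurrences of a regular expression $\sigma$ are located in this word. Then $N$ is, for instance, the number of these occurrences or the sum of their widths.

Arafailova, Beldiceanu and Simonis~\cite{ABS} derived sharp bounds on $N$ when all variables range over the same interval, under hypotheses on certain characteristics of $\sigma$. They establish sharpness by building a time series that attains the bound. We ask \emph{how many} such time series there are. This number measures the choice left to the other constraints of a model once $N$ has been optimised, and it varies widely. Over $m$ values, a series with as many peaks as possible must essentially alternate, which still leaves about $2m/\pi$ choices per step. A series with as many decreasing terraces as possible must keep sweeping the whole domain and restarting from the top, which leaves only polynomially many series.

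This paper determines the possible behaviours, for an arbitrary regular expression, at six bounds: both bounds of $\Con{nb}\_\sigma$, both bounds of $\Con{sum\_width}\_\sigma$, the upper bound of $\Con{max\_width}\_\sigma$, and the lower bound of $\Con{min\_width}\_\sigma$. They include the bounds of the five main theorems of~\cite{ABS}. Let $\lambda(m)$ be the exponential growth rate, taken as an upper limit over the length, of the number of time series over $m$ values that attain the bound. Theorem~\ref{th:main} shows that, as $m\to\infty$ in a residue class of a suitable modulus, there are only three regimes:
\[
\lambda(m)\sim c\,m^{\alpha},\qquad
\lambda(m)\sim c\Bigl(\frac{m}{\ln m}\Bigr)^{\alpha},\qquad
\ln\lambda(m)=\beta+\frac{\gamma\ln m+\delta+o(1)}{m}.
\]
Theorem~\ref{th:shape} explains them. The series that account for the growth rate change direction, on average, once every $\Theta(1)$, $\Theta(\ln m)$ and $\Omega(m)$ steps, respectively. The first and third regimes generalise the two examples above. In the second, the length of the monotone stretches results from a compromise: long stretches can be filled with values in fewer ways, while turning round forces equalities. This regime occurs at the lower bound of $\Con{nb\_summit}$, where $\lambda(m)\sim 2m/\ln m$. Theorem~\ref{th:realise} shows that every rational $\alpha\in(0,1]$ occurs in both unbounded regimes. Proposition~\ref{prop:max} shows that the classification fails if the feature is allowed to depend on the values.

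The closest work on time-series constraints is~\cite{ABS2}, which builds automata recognising the sequences that attain an upper bound, in order to prove domain-independent invariants. Solution counting for automaton constraints, one instance at a time, is used in counting-based search~\cite{PQZ}. In combinatorics, generating functions are known for many classes of $m$-ary words defined by their rises and falls~\cite{CS,HM}; see also Zhuang's extension of Gessel's run theorem~\cite{Zhuang}. Growth rates of permutations with local or regular restrictions were expressed through integral operators by Ehrenborg, Kitaev and Perry~\cite{EKP} and by Basset~\cite{Basset}, and our treatment of the first regime follows their idea. Permutations have neither equalities nor a bounded domain, which are the causes of the other two regimes. For these we use the principle, due to Akian, Bapat and Gaubert~\cite{ABG}, that the asymptotics of a Perron root are governed by extremal cycles. To our knowledge, the dependence of $\lambda(m)$ on $m$ has not been classified before. The paper is organised as follows.
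\begin{itemize}
\renewcommand{\labelitemi}{$\diamond$}
\item Section~\ref{sec:background} recalls time-series constraints and the facts on weighted graphs that we use.
\item Section~\ref{sec:char} represents a bound by a graph, and introduces the characteristics that determine the regime.
\item Section~\ref{sec:reduce} reduces the problem to finitely many states of this graph, called turns.
\item Sections~\ref{sec:lossless} and~\ref{sec:forced} compute the growth rate for the two kinds of turn.
\item Section~\ref{sec:regimes} proves the three theorems.
\item Section~\ref{sec:synthesis} gives the growth rates for the number of occurrences of the $22$ regular expressions of~\cite{ABS}.
\end{itemize}

\section{Background}\label{sec:background}

\subsection{Time-Series Constraints}

A \emph{time series with $n$ steps} is a sequence $\langle X_0,\dots,X_n\rangle$ over the integer interval $[1,m]$. Its \emph{signature} is the word of $\Sigma^n$ whose $i$th letter compares $X_{i-1}$ with $X_i$. The letters $\up$ and $\dn$ are \emph{strict}. A \emph{change of direction} is a factor of the signature of the form $\up\eq^k\dn$ or $\dn\eq^k\up$ with $k\ge0$.

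Let $\sigma$ be a regular expression over $\Sigma$. Throughout, its language $\Lang$ is non-empty and does not contain the empty word. An \emph{occurrence} of $\sigma$ is an interval of positions of the signature that spells a word of $\Lang$. It is \emph{maximal} if no other occurrence contains it. A maximal occurrence of length $k$ defines a \emph{$\sigma$-pattern} of \emph{width} $k+1-a_\sigma-b_\sigma$, where $a_\sigma$ and $b_\sigma$ are fixed trimming constants.

The constraints $\Con{nb}\_\sigma$, $\Con{sum\_width}\_\sigma$, $\Con{max\_width}\_\sigma$ and $\Con{min\_width}\_\sigma$ set $N$ to the number of $\sigma$-patterns and to the sum, maximum and minimum of their widths. If there is no pattern, the last two yield $-\infty$ and $+\infty$. All four depend only on the signature, so a domain $[\ell,u]$ is equivalent to $[1,m]$ with $m=u-\ell+1$.

\begin{definition}\label{def:growth}
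The \emph{standard bounds} are the two bounds of $\Con{nb}\_\sigma$, the two bounds of $\Con{sum\_width}\_\sigma$, the upper bound of $\Con{max\_width}\_\sigma$, and the lower bound of $\Con{min\_width}\_\sigma$. A time series is \emph{extremal} for an upper (lower) bound if it maximises (minimises) $N$ among all series of the same length over $[1,m]$. If $E(n,m)$ is the number of extremal series with $n$ steps, their \emph{growth rate} is
\[
\lambda(m)=\limsup_{n\to\infty}E(n,m)^{1/n}.
\]
\end{definition}

Growth rates of other families of series or walks are defined in the same way. The notation $O_m(\cdot)$ allows constants that depend on $m$.

\subsection{Weighted Graphs}

Graphs are finite and directed, and may have loops and parallel arcs. Closed walks are non-empty, and a \emph{cycle} is a simple closed walk. A \emph{component} is a strongly connected component with at least one arc. We write $\rho$ for the spectral radius of an operator, a matrix, or the adjacency matrix of a graph. We use the following known facts.

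\begin{enumerate}[(B1)]
\item \emph{Potentials}~\cite{BCOQ}. Let the arcs have rational weights $w$, and let $\mu$ be the largest mean weight of a cycle. There is a rational function $\pi$ on the vertices such that the \emph{reduced cost} $\mu-w(e)+\pi(q)-\pi(p)$ of every arc $e$ from $p$ to $q$ is non-negative. A closed walk $C$ has total reduced cost $\mu|C|-w(C)$.
\item \emph{Perron--Frobenius theory.} Give every arc a positive \emph{mass}, let the mass of a walk be the product of the masses of its arcs, and let $M$ be the matrix of masses. The total mass of all walks is finite if and only if $\rho(M)<1$. In a strongly connected graph the same holds for the closed walks at one vertex. The coefficients of the characteristic polynomial of $M$ are polynomials in the masses of the cycles. Hence $\rho(M)$ is a continuous function of these masses, which vanishes when they all do. Moreover, $\rho(M)^{|C|}$ is at least the mass of any cycle $C$. A strongly connected graph $H$ has $O(\rho(H)^n)$ walks of length $n$, and $\Theta(\rho(H)^n)$ closed walks of length $n$ at each vertex when $n$ is a large multiple of its period.
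\item \emph{Regular languages}~\cite[Theorem~V.3]{FS}. On each residue class of a suitable modulus, the number of words of length $n$ in a regular language is either eventually zero or asymptotic to $c\,n^j\theta^n$, with $c>0$, $j\in\mathbb N$ and $\theta\ge1$ algebraic.
\item \emph{Parametric Presburger arithmetic}~\cite[Theorem~1.15]{BGW}. Consider a first-order sentence over $(\mathbb Z,+,\le)$ that may also use multiplication by one parameter $t$. The set of $t\in\mathbb N$ for which it holds is eventually periodic.
\end{enumerate}

Consider a graph with integer weights and with initial and final vertices. A walk is \emph{accepted} if it leads from an initial to a final vertex. It is \emph{optimal} if it has the largest weight among the accepted walks of its length. A closed walk is \emph{critical} if it has the largest mean weight among the closed walks of its component. The \emph{critical components} are the components of the union of all critical closed walks. By (B1), all their closed walks are critical. The next lemma is a counting version of classical max-plus periodicity~\cite{BCOQ}.

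\begin{lemma}\label{lem:fixed}
The following hold in every such graph.
\begin{enumerate}[(i)]
\item On each residue class of a suitable modulus, and for large $n$, either no walk of length $n$ is accepted, or the optimal weight is $an+b$ with $a,b\in\mathbb Q$ and the number of optimal walks is asymptotic to $c\,n^j\theta^n$ as in (B3).
\item There is a set of critical components, called \emph{active}, such that every optimal walk has $O(1)$ arcs outside them. A vertex is visited arbitrarily often by optimal walks if and only if it lies in an active component. If there are arbitrarily long accepted walks, the growth rate of the optimal walks is the largest $\rho(K)$ over the active components $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be a common multiple of the cycle lengths, and consider only lengths in one residue class modulo $P$. Delete the vertices that lie on no accepted walk of such a length. Since the $P$th power of a closed walk can always be inserted, each component is kept or deleted as a whole. If no cycle remains, only finitely many walks are accepted. Otherwise apply (B1). The components formed by the arcs of zero cost are critical components.

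For an accepted walk $\omega$, put $D(\omega)=\mu|\omega|-w(\omega)$. This is the cost of $\omega$ plus a term that depends only on its ends, so $D$ is bounded below and takes values in a discrete set. By inserting copies of a cycle of mean $\mu$, we see that every large length in the class has an accepted walk, and that the least value of $D$ stays bounded. Optimal walks therefore have $O(1)$ arcs of positive cost, and so $O(1)$ arcs outside the zero-cost components.

In particular, a long optimal walk meets a zero-cost cycle, and can be lengthened by $P$ without changing $D$. The least value of $D$ is thus eventually non-increasing, and hence eventually equal to a constant $D_0$. The accepted walks with $D=D_0$ form a regular language over the set of arcs, since an automaton can add up costs to a fixed limit. Now (B3) gives~(i).

Call a zero-cost component $K$ active if arbitrarily long optimal walks of the class meet it, and take the union over all classes. Inserting into such a long walk any closed walk of $K$ whose length is a multiple of $P$ preserves optimality. So every vertex of $K$ is visited arbitrarily often, and the growth rate is at least $\rho(K)$. Conversely, every optimal walk consists of $O(1)$ arcs and $O(1)$ subwalks inside active components. This gives~(ii).
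\end{proof}

\section{Signature Graphs and Their Characteristics}\label{sec:char}

We first represent a bound by a graph that does not depend on $m$. We then introduce three characteristics of this graph: the \emph{loss}, the \emph{freedom} and the \emph{restart cost}.

\subsection{Signature Graphs}

\begin{definition}\label{def:graph}
A \emph{signature graph} $G$ has initial and final vertices, and each arc carries a letter of $\Sigma$ and a weight in $\mathbb N$. Its vertices are called \emph{states}. We require the following.
\begin{enumerate}[(1)]
\item Every state lies on an accepted walk, and every word of length $n\ge1$ labels $O(n)$ accepted walks.
\item All walks from initial states to a given state have the same last strict letter, or all have none. All arcs leaving a given state have the same letter. No arc leaves a final state.
\end{enumerate}
The \emph{lift} $G[m]$ has a vertex $(q,v)$ for every state $q$ and every $v\in[1,m]$. An arc from $p$ to $q$ gives an arc of the same weight from $(p,v)$ to $(q,v')$ whenever its letter compares $v$ with $v'$ correctly. A vertex is initial or final if its state is. Subgraphs of $G$ are lifted in the same way.
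\end{definition}

Condition~(2) costs nothing. It suffices to let every state remember the last strict letter and guess the next letter or the end of the word, and then to delete the useless states. This preserves the accepted walks bijectively.

\begin{lemma}\label{lem:graph}
For every $\sigma$ and every standard bound there is a signature graph $G$ such that, for large $m$ and $n$, the value sequences of the optimal walks of length $n$ in $G[m]$ are exactly the extremal time series with $n$ steps. In particular, these walks have growth rate $\lambda(m)$.
\end{lemma}

\begin{proof}
Fix a deterministic automaton for $\Lang$. Let $[i,j]$ and $[i',j']$ be maximal occurrences that contain a position $k$, with $i<i'$ and hence $j<j'$. The automaton reaches different states on the factors $[i,k]$ and $[i',k]$, as otherwise $[i,j']$ would be an occurrence. So boundedly many maximal occurrences cover each position.

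Annotate every position with the number of maximal occurrences that cover it, and with a bit telling whether one starts there. Correctness of the annotation is expressible in monadic second-order logic, so by B\"uchi's theorem~\cite{Buchi} a deterministic automaton checks it. Use as the weight of a transition the bit for $\Con{nb}\_\sigma$, and the covering number plus $1-a_\sigma-b_\sigma$ times the bit for $\Con{sum\_width}\_\sigma$. Negate the weights for a lower bound. After the annotations are erased, every signature labels exactly one accepted walk.

For the two other bounds, annotate the signature by marking one maximal occurrence. Marked positions get weight $1$ for $\Con{max\_width}\_\sigma$ and $-1$ for $\Con{min\_width}\_\sigma$, and the others get weight $0$. A signature now labels at most $n$ accepted walks. For large $m$ and $n$ some series contains an occurrence, so the optimal walks give exactly the extremal series.

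Finally, add a constant to all weights to make them non-negative, and enforce Condition~(2).
\end{proof}

\subsection{Turns and Runs}

\begin{definition}
A \emph{turn} is a state whose last strict letter and next letter are opposite strict letters. Cutting a walk at its visits to turns divides it into \emph{runs}. For a turn $z$, let $\hat z$ be the vertex $(z,m)$ if its last strict letter is $\up$, and $(z,1)$ otherwise. A walk or a subgraph is \emph{flat} if all its letters are $\eq$.
\end{definition}

Along an accepted walk, visits to turns correspond to changes of direction. No run contains both strict letters, and a closed walk contains both if and only if it visits a turn. We let such a closed walk start at a turn when speaking of its runs.

\begin{lemma}\label{lem:lift}
\begin{enumerate}[(i)]
\item An accepted walk of $G$, or a closed walk through a turn, lifts to $G[m]$ if and only if each run has at most $m-1$ strict letters. It then has a lift that is at $\hat z$ whenever the walk is at a turn $z$.
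\item Let $C$ be a closed walk of $G[m]$ at $(z,v)$, where $z$ is a turn. Some closed walk with the same projection as $CC$ visits both $(z,v)$ and $\hat z$.
\item A closed walk of $G[m]$ whose projection visits no turn is flat. A flat subgraph of $G[m]$ has spectral radius at most $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The condition is necessary because the values along a run are monotone. If it holds, let every ascending run go from $1$ to $m$, and every descending run from $m$ to $1$.

(ii) By symmetry, assume that $\hat z=(z,m)$. Then $C$ begins with $\dn$ and ends with $\up\eq^k$ for some $k$. In $CC$, raise to $m$ the $k+1$ equal values that end the first copy.

(iii) A walk that returns to its initial value has both strict letters or neither. A flat subgraph of spectral radius greater than $1$ would give exponentially many accepted walks of $G$ with the same label, against Condition~(1).
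\end{proof}

\subsection{Loss}

\begin{definition}
Apply (B1) to the weights of a component $S$ of $G$. The \emph{loss} of an arc of $S$ is its reduced cost, multiplied by a common positive factor that makes all losses integers. A turn of $S$ is \emph{lossless} if it lies on a closed walk of zero loss, and \emph{forced} otherwise.
\end{definition}

Maximising the mean weight of a closed walk in $S$ amounts to minimising its mean loss. An optimal walk returns again and again to a forced turn only because it runs out of values. Forced turns thus generalise the restarts of~\cite{ABS}.

\subsection{Freedom}

Let $z$ be a lossless turn, and let $H$ be its component in the subgraph of arcs of zero loss. Put $s(e)=1$ if the letter of the arc $e$ is strict, and $s(e)=0$ otherwise.

\begin{definition}
The \emph{freedom} $\alpha$ of $H$ is the largest mean of $s$ on a cycle of $H$. The \emph{defect} $\kappa(e)$ is the reduced cost obtained by applying (B1) to $s$. Arcs and walks of zero defect are \emph{tight}, and the \emph{tight components} are the components formed by the tight arcs.
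\end{definition}

Thus $\alpha\in\mathbb Q\cap(0,1]$, and every closed walk $C$ of $H$ satisfies $s(C)+\kappa(C)=\alpha|C|$.

\begin{property}
The graph $H$ has the \emph{tight-turn} property if some tight closed walk visits a turn.
\end{property}

\subsection{Restart Cost}

\begin{definition}
The \emph{rate} of a state of $H$ is $\rho(D)^{1/\alpha}$ if it lies in a tight component $D$, and $0$ otherwise. The rate of a run is the largest rate of its states. The \emph{run graph} has the turns of $H$ as vertices. Whenever $H$ has a run of rate $r$ from a turn $p$ to a turn $q$, the run graph has one arc of rate $r$ from $p$ to $q$, whose defect is the least defect of such a run. If $H$ lacks the tight-turn property, its \emph{restart cost} is
\[
\tau=\min_C\ \frac{\text{total defect of }C}{\text{total rate of }C},
\]
where $C$ ranges over the cycles of the run graph that have positive total rate.
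\end{definition}

Such a cycle exists, because some closed walk of $H$ meets both a turn and a tight component. Without the tight-turn property, every cycle of the run graph has positive defect. Hence $\tau$ is a positive algebraic number.

\begin{example}\label{ex:summit}
A series attains the lower bound $0$ of $\Con{nb\_summit}$ if and only if its signature avoids $\up\dn$. Take the graph of these signatures, with zero weights, so that all losses vanish. The freedom is $1$, and the defect of a closed walk is its number of equalities. The tight components are a loop labelled $\up$ and a loop labelled $\dn$, both of rate $1$, so the tight-turn property fails. A closed walk with $2j$ runs contains at least $j$ equalities and has total rate at most $2j$. Both values are reached by $\up\up\eq\dn\dn$. Hence $\tau=1/2$. \exend
\end{example}

\section{Turns that Recur in Extremal Time Series}\label{sec:reduce}

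Let $Z(m)$ be the set of turns that the projections of the optimal walks of $G[m]$ visit arbitrarily often. By Lemma~\ref{lem:lift}(ii), a critical component that contains a vertex above a turn $z$ also contains $\hat z$. So $z\in Z(m)$ if and only if $\hat z$ lies in an active component, which we denote by $K_z(m)$. The other active components are flat, by Lemma~\ref{lem:lift}(iii). Lemma~\ref{lem:fixed}(ii) now gives, for large $m$,
\begin{equation}\label{eq:max}
\lambda(m)=\max\bigl(\{1\}\cup\{\rho(K_z(m)):z\in Z(m)\}\bigr).
\end{equation}

\begin{lemma}\label{lem:periodic}
The set $Z(m)$ is an eventually periodic function of $m$.
\end{lemma}

\begin{proof}
Let $p$ be an initial state or a turn, and let $q$ be a turn or a final state. Describe a run from $p$ to $q$ by the triple formed by its number of strict letters, its length and its weight. By Parikh's theorem~\cite{Parikh}, these triples form a finite union of linear sets $b+\mathbb N g_1+\dots+\mathbb N g_l$. After replacing generators by multiples and adding finitely many bases, we may assume that the first coordinate of every generator is $0$ or $h$, where $h\ge1$ is the same for all $p$ and $q$.

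Write $m-1=ht+h'$ with $h'$ fixed and $t$ large. A member of the linear set has first coordinate at most $m-1$ exactly when it uses the generators of first coordinate $h$ at most $t+c$ times in total, where $c=\lfloor(h'-b_1)/h\rfloor$. The sums of $k$ such members are therefore the vectors $kb+\sum n_ig_i$ with $n_i\in\mathbb N$ such that
\[
\sum_{i:\,(g_i)_1=h}n_i\le k(t+c),\qquad\text{and all }n_i=0\text{ if }k=0.
\]
This is a parametric Presburger condition.

Form an auxiliary graph with one arc from $p$ to $q$ for each linear set. By Parikh's theorem again, the vectors that count how often an accepted walk of this graph uses each arc form a Presburger set. Together with Lemma~\ref{lem:lift}(i), this yields a parametric Presburger formula $\psi(n,w,k)$ expressing that $G[m]$ has an accepted walk of length $n\ge1$ and weight $w$ with at least $k$ visits above $z$. Then $z\in Z(m)$ is the sentence
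\[
\forall k\,\exists n\,\exists w\,\bigl(\psi(n,w,k)\wedge\forall w'\,(w'>w\to\neg\psi(n,w',0))\bigr),
\]
and (B4) applies.
\end{proof}

From now on, $m$ tends to infinity in a residue class on which $Z(m)$ is a fixed set $Z$.

\section{Growth Rate at a Lossless Turn}\label{sec:lossless}

Let $z\in Z$ be lossless, and let $H$ be as in Section~\ref{sec:char}. For large $m$, a closed walk through all states of $H$ has a lift that visits $\hat z'$ for every turn $z'$ of $H$. This lift has zero loss. So, in the component of $\hat z$ in $G[m]$, the critical closed walks are those of zero loss, and $K_z(m)$ is the component of $\hat z$ in $H[m]$. By Lemma~\ref{lem:lift}, the other components of $H[m]$ are flat. We may therefore define $y_m$ by
\[
\rho(K_z(m))=\rho(H[m])=(m/y_m)^{\alpha}.
\]

To locate $y_m$, take $y>0$ and put $\xi=y/m$. Give every arc of $H[m]$ above $e$ the mass $\xi^{s(e)+\kappa(e)}$, and let $W(y)$ be the matrix of masses. A closed walk of length $n$ has mass $\xi^{\alpha n}$. Hence, by (B2),
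\begin{equation}\label{eq:test}
y<y_m\iff\rho(W(y))<1\iff\text{the closed walks at $\hat z$ have finite total mass.}
\end{equation}

\subsection{With the Tight-Turn Property}

\begin{lemma}\label{lem:power}
If $H$ has the tight-turn property, then $y_m$ has a finite positive limit. Hence $\rho(K_z(m))\sim c\,m^\alpha$ for some $c>0$.
\end{lemma}

\begin{proof}
Fix $y$. For each letter $x$, let $B_x$ be the matrix whose entry $(p,q)$ is the sum of $\xi^{\kappa(e)}$ over the arcs $e$ of $H$ from $p$ to $q$ with letter $x$. Let $U$ be the $m\times m$ matrix with ones strictly above the diagonal and zeros elsewhere. Then
\[
W(y)=B_{\eq}\otimes I+\frac ym\bigl(B_{\up}\otimes U+B_{\dn}\otimes U^{\mathsf T}\bigr).
\]
As $m\to\infty$, $B_x$ tends to the adjacency matrix $B^0_x$ of the tight arcs with letter $x$. Flat cycles have positive defect, so $B^0_{\eq}$ is nilpotent. Thus $F=\sum_j B_{\eq}^j$ is finite for large $m$, and tends to $F^0=(I-B^0_{\eq})^{-1}$. Grouping walks by their strict arcs gives
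\[
\sum_j W(y)^j=(F\otimes I)\sum_j (yT_m)^j,\qquad T_m=\frac1m\bigl(B_{\up}F\otimes U+B_{\dn}F\otimes U^{\mathsf T}\bigr).
\]
By~\eqref{eq:test}, $y<y_m$ if and only if $y\rho(T_m)<1$.

Identify $U/m$ with the integral operator on $L^2[0,1]$ whose kernel is the indicator of $\lceil ma\rceil<\lceil mb\rceil$. This does not change $\rho(T_m)$. These operators converge in Hilbert--Schmidt norm to the Volterra operator $V$, whose kernel is the indicator of $a<b$. So $T_m$ converges in norm to the compact operator
\[
T=B^0_{\up}F^0\otimes V+B^0_{\dn}F^0\otimes V^*,
\]
which does not depend on $y$. The spectral radius is continuous at every compact operator~\cite{Newburgh}. Consequently $y_m\to1/\rho(T)$, the limit being infinite if $\rho(T)=0$.

It remains to bound $y_m$. Take a tight closed walk through a turn. If it has $k$ strict letters, it has length $k/\alpha$ and a closed lift to $H[k+1]$. Replace the $k+1$ values by consecutive intervals of $\lfloor m/(k+1)\rfloor$ values each. At every strict arc the new value can be chosen freely in its interval, so $\rho(H[m])\ge\lfloor m/(k+1)\rfloor^\alpha$. Hence $y_m$ is bounded, and $c=\rho(T)^\alpha>0$.
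\end{proof}

\begin{example}\label{ex:alternating}
For alternating signatures, $H$ is a cycle labelled $\up\dn$. Here $\alpha=1$ and $\rho(T)=\|V\|=2/\pi$, the classical norm of the Volterra operator. The growth rate is asymptotic to $2m/\pi$. \exend
\end{example}

\subsection{Without the Tight-Turn Property}

The next estimate holds with or without the tight-turn property.

\begin{lemma}\label{lem:run}
Consider an arc of the run graph from $p$ to $q$, with rate $r$ and defect $\kappa$, and let $c>r$. There are constants $A,\xi_0>0$ such that the following holds whenever $\xi\le\xi_0$. The lifts, from a given initial value, of all runs of $H$ of rate $r$ from $p$ to $q$ have total mass at most $A\,e^{cy}\xi^{\kappa}$.
\end{lemma}

\begin{proof}
A run $\omega$ with $s$ strict letters has at most $m^s/s!$ such lifts, each of mass $(y/m)^s\xi^{\kappa(\omega)}$. We have $y^s/s!\le e^{cy}c^{-s}$, and $\xi^{\kappa(\omega)}\le(\xi/\xi_0)^\kappa\xi_0^{\kappa(\omega)}$ because $\kappa(\omega)\ge\kappa$. It therefore suffices to find $\xi_0$ such that $\sum_\omega c^{-s(\omega)}\xi_0^{\kappa(\omega)}$ is finite.

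The runs in question stay among the states of rate at most $r$. Give the arcs between these states the masses $c^{-s(e)}\xi_0^{\kappa(e)}$. As $\xi_0\to0$, only the tight arcs survive. A tight closed walk of length $n$ has mass $c^{-\alpha n}$, so a tight component $D$ contributes the spectral radius $c^{-\alpha}\rho(D)\le(r/c)^\alpha<1$. By continuity, the spectral radius is below $1$ for small $\xi_0>0$, and the sum converges.
\end{proof}

\begin{lemma}\label{lem:log}
If $H$ lacks the tight-turn property, then $y_m\sim\tau\ln m$. Hence
\[
\rho(K_z(m))\sim\Bigl(\frac{m}{\tau\ln m}\Bigr)^\alpha.
\]
\end{lemma}

\begin{proof}
We apply~\eqref{eq:test} with $y=t\ln m$ for a fixed $t>0$. Then $\xi=m^{-1+o(1)}$.

\smallskip\noindent\textbf{Case (1): $t<\tau$.}
Apply Lemma~\ref{lem:run} to each arc of the run graph, with $c=r+\eta$ for some $\eta>0$. The resulting bound is $m^{t(r+\eta)-\kappa+o(1)}$. Since $t<\tau$, the sum of $tr-\kappa$ along every cycle is negative. Choose $\eta$ and $\zeta>0$ so small that the sum of $t(r+\eta)-\kappa+\zeta$ along every cycle is still negative. Give each arc of the run graph its bound, multiplied by $m^\zeta$, as its mass. The masses of all cycles tend to $0$, so for large $m$ the total mass of all walks is finite. It follows that
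\begin{equation}\label{eq:decay}
\text{the closed walks of $H[m]$ at $\hat z$ with $j$ runs have total mass }O_m(m^{-\zeta j}).
\end{equation}
Thus $y<y_m$ for large $m$.

\smallskip\noindent\textbf{Case (2): $t>\tau$.}
Choose $\eta>0$ such that $t'=(1-3\eta)t>\tau$, and put $y'=t'\ln m$. Take a cycle of the run graph that attains $\tau$. Realise it by runs $\omega_1,\dots,\omega_k$ with rates $r_i$ and defects $\kappa_i$.

We attach to each $\omega_i$ a family of runs with the same ends and the same defect. If $r_i=0$, the family is $\{\omega_i\}$. Otherwise $\omega_i$ meets a tight component $D$ with $\rho(D)=r_i^\alpha$. Choose a multiple $l$ of the period of $D$ such that $\alpha l=r_iy'+O(1)$. At a fixed visit of $\omega_i$ to $D$, insert any closed walk of $D$ of length $l$. Since $D$ contains no turn, the result is a run. We obtain $\Theta(r_i^{s})$ runs, all with the same number $s=r_iy'+O(1)$ of strict letters.

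Call the lowest $\lfloor\eta m\rfloor$ values the bottom zone, and the highest $\lfloor\eta m\rfloor$ values the top zone. Lift an ascending run from a given value of the bottom zone by choosing $s-1$ increasing values between the zones and a last value in the top zone. Treat descending runs symmetrically. As $s=O(\ln m)$, the number of such lifts is, for large $m$,
\[
\binom{m-2\lfloor\eta m\rfloor}{s-1}\lfloor\eta m\rfloor\ \ge\ \frac\eta2\cdot\frac{((1-3\eta)m)^s}{s!}.
\]
Their total mass is at least $\frac\eta2\,\xi^{\kappa_i}(y')^s/s!$. By Stirling's formula, the whole family of $\omega_i$ contributes a mass of at least $m^{t'r_i-\kappa_i+o(1)}$. This also holds when $r_i=0$.

Each of these lifts ends in the zone where the next run starts. So, from every value of the starting zone, the lifts that go once round the cycle have total mass at least $m^{t'\sum r_i-\sum\kappa_i+o(1)}$. This exceeds $1$ for large $m$, because $t'>\tau$. By going round repeatedly, we see that the walks of $H[m]$ have infinite total mass. Thus $y\ge y_m$.
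\end{proof}

\begin{example}
By Example~\ref{ex:summit}, $\lambda(m)\sim2m/\ln m$ at the lower bound of $\Con{nb\_summit}$. This instance can be checked against the generating function for words without strict peaks in~\cite{HM}. Its denominator vanishes at $2\sinh(\varphi/2)$ when $\cosh((m-\frac12)\varphi)=\sinh(m\varphi)$, which gives $\varphi\sim(\ln m)/(2m)$. \exend
\end{example}

\section{Growth Rate at a Forced Turn}\label{sec:forced}

Let $z\in Z$ be forced, let $S$ be its component in $G$, and let $|S|$ be the number of states of $S$. By reflecting the values if necessary, we may assume that $\hat z=(z,1)$. Let $S_m$ be the component of $\hat z$ in $G[m]$, and let $\varepsilon_m$ be the least mean loss of a closed walk of $S_m$. Every closed walk of $K=K_z(m)$ has mean loss $\varepsilon_m$, and $\varepsilon_m>0$ because $z$ is forced.

\subsection{Step 1: Structure of the Critical Walks}

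An \emph{anchor} is a vertex $(q,v)$ of $S[m]$ with $v\le|S|$. For large $m$ the set of anchors does not depend on $m$, and it contains $\hat z$.

\begin{lemma}\label{lem:anchor}
\begin{enumerate}[(i)]
\item A closed walk of $S$ of zero loss is not flat and visits no turn.
\item $\varepsilon_m=O(1/m)$. Hence every closed walk of $K$ has length $\Omega(m)$.
\item For large $m$, every closed walk of $K$ visits an anchor.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a closed walk $C_0$ through all states of $S$. For large $m$ it lifts to $S_m$, visiting $\hat z'$ for every turn $z'$ of $S$.

(i) A flat closed walk lifts at any value, and a closed walk through a turn $z'$ lifts at $\hat z'$ for large $m$. Either kind thus has a closed lift in $S_m$, and zero loss would give $\varepsilon_m=0$.

(ii) Insert into $C_0$ as many copies of a cycle of zero loss as possible while keeping the length below $m$. The result lifts to $S_m$, has bounded loss, and has length $m-O(1)$. The second claim follows because a closed walk of $K$ has loss at least $1$.

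(iii) Suppose that a cycle $C$ of $K$ avoids the anchors. Its length is $\Omega(m)$ and at most $|S|m$, so its loss is $O(1)$. For large $m$ it therefore has $|S|$ consecutive arcs of zero loss, and its projection contains a closed subwalk $D$ of zero loss with $|D|\le|S|$. By~(i), $C$ is not flat, so its projection visits a turn $z'$, and $D$ lies inside one run.

All values of $C$ exceed $|S|$, so each run has at most $m-1-|S|$ strict letters. After doubling $D$, we still have a closed lift through $\hat z'$, and hence in $S_m$. It has the same positive loss as $C$ and is longer. This contradicts the definition of $\varepsilon_m$.
\end{proof}

\subsection{Step 2: Counting the Walks Between Anchors}

An \emph{excursion} is a non-empty walk of $S[m]$ whose ends are anchors and whose inner vertices are not. Its \emph{type} consists of its two ends and its loss. By Lemma~\ref{lem:anchor}(iii), an excursion in $K$ repeats no inner vertex. It therefore extends to a closed walk of $K$ of length $O(m)$, and its loss is at most a constant $k_0$. We only consider the finitely many types of loss at most $k_0$.

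\begin{lemma}\label{lem:excursion}
After the residue class of $m$ is refined, each type either has no excursion for large $m$, or satisfies the following. For large $m$ its longest excursions have length $am+b$, with $a,b\in\mathbb Q$ and $a\ge0$, and their number is asymptotic to $c\,m^j\theta^m$ as in (B3).
\end{lemma}

\begin{proof}
The idea is to read an excursion value by value instead of step by step, as with the crossing sequences of a two-way automaton. By Lemma~\ref{lem:anchor}(i), a stretch of arcs of zero loss repeats no turn and contains no flat closed walk. An excursion of the given type thus has boundedly many runs and boundedly many consecutive equalities.

Encode it by a word of length $m$. For each run in order, the $v$th letter records the states and flat arcs that the run traverses at value $v$, followed by the strict arc by which it leaves $v$, if there is one. The entry is blank if the run does not take the value $v$. The alphabet is finite and independent of $m$. Since runs are monotone, the word determines the excursion.

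The codes form a regular language. Indeed, an automaton reading $v=1,\dots,m$ can check the following with finite memory.
\begin{itemize}
\renewcommand{\labelitemi}{$\circ$}
\item The non-blank entries of each run fit together, either in increasing order of $v$ with strict letters $\up$, or in decreasing order with strict letters $\dn$.
\item Consecutive runs meet at the same value and at the same turn, and no other inner state is a turn.
\item The ends and the total loss are as prescribed, and no inner vertex is an anchor.
\end{itemize}
Take a deterministic automaton for this language, and give each transition as its weight the number of arcs recorded in its letter. Its optimal walks of length $m$ correspond bijectively to the longest excursions. Apply Lemma~\ref{lem:fixed}(i).
\end{proof}

\subsection{Step 3: The Expansion}

\begin{lemma}\label{lem:forced}
On each refined residue class,
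\[
\ln\rho(K_z(m))=\beta+\frac{\gamma\ln m+\delta+o(1)}{m},
\]
where $e^\beta\ge1$ is algebraic, $\gamma\ge0$ is rational, and $\delta$ is real.
\end{lemma}

\begin{proof}
Form a graph on the anchors with one arc for each type that has excursions. The arc carries the loss of the type and the length $am+b$. Let $\Gamma$ be the component of $\hat z$ in this graph.

Replacing arcs by longest excursions turns a closed walk of $\Gamma$ into a closed walk of $S_m$. Conversely, a closed walk of $K$ at $\hat z$ splits uniquely into excursions. Each is a longest one of its type, since replacing it by a longer one would lower the mean loss. So $\varepsilon_m$ is the least ratio of loss to length on a closed walk of $\Gamma$.

Let $\Gamma^*$ be the component of $\hat z$ in the union of the cycles that attain this ratio. By (B1), applied to $\varepsilon_m\cdot\text{length}-\text{loss}$, all closed walks of $\Gamma^*$ attain it. Hence the closed walks of $K$ at $\hat z$ correspond bijectively to the closed walks of $\Gamma^*$ at $\hat z$, together with a choice of a longest excursion at each step. The ratios of the finitely many cycles of $\Gamma$ are rational functions of $m$, so $\Gamma^*$ is eventually independent of $m$. By Lemma~\ref{lem:anchor}(ii), the sum of the coefficients $a$ along each of its cycles is positive.

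For $x>0$, give each arc of $\Gamma^*$ the mass $x^{am+b}$ times the number of its longest excursions, and let $M_m(x)$ be the matrix of masses. By (B2) and the bijection, $\rho(M_m(x))<1$ if and only if $x\rho(K)<1$.

Let $\beta$ be the largest value of $(\sum\ln\theta)/(\sum a)$ on a cycle of $\Gamma^*$. Let $\gamma$ be the largest value of $(\sum j)/(\sum a)$ on a cycle that attains $\beta$. For a real number $d$, take $x=\exp(-\beta-(\gamma\ln m+d)/m)$. The mass of an arc is then
\[
(1+o(1))\;c\,e^{-b\beta}\;e^{m(\ln\theta-a\beta)}\;m^{j-a\gamma}\;e^{-ad}.
\]
The mass of a cycle that attains both $\beta$ and $\gamma$ tends to a positive constant times $e^{-d\sum a}$. The mass of any other cycle tends to $0$. By (B2), $\rho(M_m(x))$ tends to a positive continuous function $R(d)$.

There is a constant $a_0>0$ such that, for large $m$, every cycle of $\Gamma^*$ has length at least $a_0m$ per arc. Increasing $d$ by $h>0$ then multiplies the mass of a closed walk with $i$ arcs by at most $e^{-a_0hi}$. Hence $R(d+h)\le e^{-a_0h}R(d)$. So $R$ decreases strictly from $+\infty$ to $0$, and $R(\delta)=1$ for a unique $\delta$. For large $m$ we have $\rho(K)<1/x$ if $d>\delta$, and $\rho(K)\ge1/x$ if $d<\delta$. This is the stated expansion.
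\end{proof}

\section{The Three Regimes}\label{sec:regimes}

\subsection{Classification}

\begin{theorem}\label{th:main}
Consider a regular expression $\sigma$ and a standard bound. There is an integer $p\ge1$ such that, as $m\to\infty$ in any residue class modulo $p$, exactly one of the following holds.
\begin{enumerate}[(I)]
\item $\lambda(m)\sim c\,m^\alpha$, where $\alpha\in\mathbb Q\cap(0,1]$ and $c>0$.
\item $\lambda(m)\sim c\,(m/\ln m)^\alpha$, where $\alpha\in\mathbb Q\cap(0,1]$ and $c>0$ is algebraic.
\item $\ln\lambda(m)=\beta+(\gamma\ln m+\delta+o(1))/m$, where $e^\beta\ge1$ is algebraic, $\gamma\ge0$ is rational, and $\delta$ is real.
\end{enumerate}
In Regime~(III), if $\beta=\gamma=\delta=0$, then $\lambda(m)=1$ for all large $m$ in the class.
\end{theorem}

\begin{proof}
Choose $p$ so that Lemma~\ref{lem:periodic} and Lemma~\ref{lem:excursion}, for every forced turn concerned, apply on each class. By Lemmas~\ref{lem:power}, \ref{lem:log} and~\ref{lem:forced}, each of the finitely many terms in~\eqref{eq:max} has one of the three forms. Hence so does their maximum.

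For the last claim, let $K$ be an active component with $\rho(K)>1$. It is not a cycle, so some vertex has two outgoing arcs. Each of them starts a cycle of length $O(m)$. Concatenating these two cycles freely gives $\ln\rho(K)=\Omega(1/m)$, which is incompatible with $\ln\lambda(m)=o(1/m)$.
\end{proof}

\subsection{Shape of the Extremal Time Series}

\begin{theorem}\label{th:shape}
On each residue class of Theorem~\ref{th:main} there are constants $c_1,c_2>0$ such that the following holds for every large $m$.
\begin{enumerate}[(i)]
\item Put $\nu=1$ in Regime~(I) and $\nu=\ln m$ in Regime~(II). The extremal series with $n$ steps whose number of changes of direction lies outside $[c_1n/\nu,\,c_2n/\nu]$ have growth rate strictly less than $\lambda(m)$.
\item In Regime~(III), every extremal series with $n$ steps has at most $c_2n/m+O_m(1)$ changes of direction.
\end{enumerate}
\end{theorem}

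\begin{proof}
(i) Write $\lambda=\lambda(m)$. For large $m$, an active component with spectral radius $\lambda$ is of the form $K_z(m)$, where $z$ is lossless and $y_m=\Theta(\nu)$. Let $Q(n,j)$ be the number of its closed walks at $\hat z$ with $n$ arcs and $j$ runs. In $W(y)$, each of them has mass $(y/y_m)^{\alpha n}\lambda^{-n}$.

First take $y=2y_m$. By Lemma~\ref{lem:run}, the lifted runs that start from a given vertex above a turn have total mass at most $e^{c'\nu}$, for a constant $c'$. Hence
\[
Q(n,j)\le\lambda^n\,2^{-\alpha n}e^{c'\nu j}.
\]
In Regime~(II), also take $y=\frac\tau2\ln m$, so that $y/y_m\ge1/3$ for large $m$. By~\eqref{eq:decay},
\[
Q(n,j)=O_m\bigl(\lambda^n\,3^{\alpha n}m^{-\zeta j}\bigr).
\]
In Regime~(I) we simply use $j\le n$. So there are constants $f_1,f_2>0$ such that the closed walks with $j/n\notin[f_1/\nu,f_2/\nu]$ have growth rate below $\lambda$. Any walk of $K_z(m)$ extends to a closed walk at $\hat z$ by $O_m(1)$ arcs. After enlarging the interval slightly, we may therefore assume the same for all walks of $K_z(m)$.

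An optimal walk of length $n$ consists of $O_m(1)$ arcs and $O_m(1)$ subwalks inside active components. Call a subwalk atypical if its component has spectral radius below $\lambda$, or if its frequency of turns lies outside $[f_1/\nu,f_2/\nu]$. Atypical walks have growth rate below $\lambda$. If $\eta=\eta(m)>0$ is small and $n$ is large, an optimal walk whose frequency of turns lies outside $[f_1/(2\nu),2f_2/\nu]$ has an atypical subwalk of length at least $\eta n$. The number of such optimal walks is at most a polynomial in $n$ times $\lambda^n\vartheta^{\eta n}$, for some $\vartheta=\vartheta(m)<1$.

(ii) Here $\lambda(m)$ is bounded, so all turns in $Z$ are forced. A walk of length $n$ in $K_z(m)$ has loss $\varepsilon_mn+O_m(1)$. By Lemma~\ref{lem:anchor}, $\varepsilon_m=O(1/m)$, and no turn is repeated between consecutive arcs of positive loss. The claim follows from Lemma~\ref{lem:fixed}(ii).
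\end{proof}

\subsection{All Regimes Occur}

\begin{theorem}\label{th:realise}
The following behaviours all occur at the upper bound of $\Con{nb}\_\sigma$, for suitable $\sigma$.
\begin{enumerate}[(i)]
\item Regimes~(I) and~(II), each with any prescribed $\alpha\in\mathbb Q\cap(0,1]$.
\item Regime~(III) with $\beta>0$, with $\beta=0<\gamma$, with $\beta=\gamma=0<\delta$, and with $\lambda(m)=1$.
\end{enumerate}
Moreover, the modulus $p$ in Theorem~\ref{th:main} cannot always be $1$.
\end{theorem}

\begin{proof}
(i) Write $\alpha=a/b$ and $u=\up^a\eq^{b-a}$. Let $v=\dn^a\eq^{b-a}$ for Regime~(I), and $v=\dn\eq^b$ for Regime~(II). Let $\mathcal F$ be the set of factors of words of $(u|v)^*$, and take $\Lang=\Sigma\cup(\Sigma^+\setminus\mathcal F)$. A signature of length $n\ge2$ has $n$ maximal occurrences if it belongs to $\mathcal F$, and one otherwise. For $m>a$, the extremal series are therefore those with signature in $\mathcal F$.

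These signatures are read by two cycles labelled $u$ and $v$ that share one state, with zero weights and with all states initial and final. After Condition~(2) is enforced, there is a single component, and its turns are lossless and belong to $Z$. Its freedom is $a/b$. In the first case $uv$ is tight, so Lemma~\ref{lem:power} applies. In the second case the proportion of strict letters in $v$ is $1/(b+1)<a/b$. Only the powers of $u$ are then tight, so Lemma~\ref{lem:log} applies.

(ii) We use finite languages in which no word is a factor of another, so that all occurrences are maximal. Then $N$ is the weight of a walk in the graph that remembers the last few values, and this graph has one component. In each example, the periodic series with the highest density of occurrences are the free concatenations of certain pieces. So there is one critical component, and by Lemma~\ref{lem:fixed} $\lambda(m)$ is the growth rate of these concatenations.

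First let $\Lang$ consist of $g$ words over $\{\up,\eq\}$, each of length $l$ with $s\ge1$ strict letters, whose occurrences cannot overlap. Put $k=\lfloor(m-1)/s\rfloor$. Cut the signature of a non-constant periodic series after each $\dn$. A piece contains $i\le k$ occurrences and has length at least $il+1$. The density is thus highest exactly when every piece consists of $k$ words of $\Lang$ followed by $\dn$. Such a piece uses $sk+1$ distinct values, and for large $m$ these can be chosen independently in different pieces. Hence
\[
\lambda(m)^{kl+1}=g^k\binom{m}{sk+1}.
\]
The language $\{\up\up\up\eq\up\eq\eq,\ \up\up\up\eq\eq\up\eq\}$ gives $\beta=(\ln2)/7$. The language $\{\up\up\eq\}$ gives $\lambda(m)=1$ for odd $m$. For even $m$ it gives $\lambda(m)=m^{2/(3m-4)}$, so $\beta=0$ and $\gamma=2/3$. This also proves the claim about $p$.

Finally take $\Lang=\{\up\up,\ \up\dn\eq\up,\ \up\eq\dn\up\}$. Each letter $\up$ starts at most one occurrence. Cut the signature of a non-constant periodic series before each ascending run. A piece has $i\le m-1$ letters $\up$. If the last of them is followed within the piece by exactly $\dn\eq$ or $\eq\dn$, at most $i$ occurrences start in the piece, and it has at least $i+2$ letters. Otherwise at most $i-1$ occurrences start in it, and it has at least $i+1$ letters. The density is highest exactly when every piece is $\up^{m-1}\dn\eq$ or $\up^{m-1}\eq\dn$, and the values are then determined. So $\lambda(m)=2^{1/(m+1)}$, that is, $\beta=\gamma=0$ and $\delta=\ln2$.
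\end{proof}

\subsection{A Value-Dependent Feature}

The constraint $\Con{sum\_max\_decreasing}$ sets $N$ to the sum of the values $X_i$ such that $X_i>X_{i+1}$. It shows that Theorem~\ref{th:main} does not extend to all time-series constraints.

\begin{proposition}\label{prop:max}
At the upper bound of $\Con{sum\_max\_decreasing}$ over $[1,m]$, we have $\ln\lambda(m)\sim(\ln m)/\sqrt{2m}$. This fits none of the three regimes.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:fixed} to the complete graph on the values, with weight $v$ on the arc from $v$ to $v'$ if $v>v'$, and weight $0$ otherwise. A closed walk splits into maximal strictly decreasing blocks. A block with $j$ values has weight at most $m+(m-1)+\dots+(m-j+2)$. Its mean weight is therefore at most
\[
m+\frac32-\frac{m+1}{j}-\frac j2.
\]
This expression is largest for one or two values of $j$, each equal to $\sqrt{2m}+O(1)$. For such $j$, equality fixes the first $j-1$ values of the block and leaves $m-j+1$ choices for the last. These blocks concatenate freely and form the only critical component. Hence $\sum_j(m-j+1)\lambda(m)^{-j}=1$, where the sum is over the best values of $j$. The estimate follows.
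\end{proof}

\section{Synthesis}\label{sec:synthesis}

The contribution of a turn $z\in Z$ is read off its characteristics. A forced turn gives Regime~(III). A lossless turn gives Regime~(I) or~(II) according to whether the tight-turn property holds, and the exponent is the freedom. In Regime~(II), the constant is $\tau^{-\alpha}$.

Table~\ref{tab:synthesis} gives $\lambda(m)$ for $\Con{nb}\_\sigma$ and the $22$ regular expressions of~\cite{ABS}. The second column lists the periodic signatures with the highest density of occurrences. In the rows where $\lambda(m)>1$ at the upper bound, arbitrarily long factors of these signatures attain the bound, so $\lambda(m)$ is the growth rate of the corresponding series. It follows from Lemma~\ref{lem:power} and Example~\ref{ex:alternating}, or from a direct count.

The lower bound is $0$ in every row. An entry $1$ arises when avoiding the pattern allows at most one change of direction. An entry $\sim m$ arises when all series without equalities avoid the pattern, and $m-1$ when only these do. The two entries $\Theta(m)$ follow from Lemma~\ref{lem:power}, since $(\up\up\dn\dn)^*$ avoids the patterns concerned.

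\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
$\sigma$ & densest signatures & upper bound & lower bound\\
\midrule
\texttt{BumpOnDecreasingSequence}$^\dagger$ & $(\dn\dn\up)^*$ & $\Theta(m)$ & $\Theta(m)$\\
\texttt{Zigzag} & $(\up\dn\up)^*$, $(\dn\up\dn)^*$ & $\Theta(m)$ & $\Theta(m)$\\
\texttt{Decreasing}$^\dagger$ & $(\dn^{m-1}\up)^*$ & $1$ & $1$\\
\texttt{DecreasingTerrace}$^\dagger$ & $((\dn\eq)^{m-2}\dn\up)^*$ & $1$ & $\sim m$\\
\texttt{DecreasingSequence}$^\dagger$ & $(\dn\up)^*$ & $\sim2m/\pi$ & $1$\\
\texttt{StrictlyDecreasingSequence}$^\dagger$ & $(\dn(\up|\eq))^*$ & $\sim2m/\pi$ & $1$\\
\texttt{Inflexion}, \texttt{Peak}$^\dagger$, \texttt{Plateau}$^\dagger$ & $(\up\dn)^*$ & $\sim2m/\pi$ & $1$\\
\texttt{Summit}$^\dagger$ & $(\up\dn)^*$ & $\sim2m/\pi$ & $\sim2m/\ln m$\\
\texttt{ProperPlateau}$^\dagger$ & $(\up\eq\dn)^*$ & $\sim(2m/\pi)^{2/3}$ & $\sim m$\\
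\texttt{Steady} & $\eq^*$ & $1$ & $m-1$\\
\texttt{SteadySequence} & $(\eq(\up|\dn))^*$ & $\sqrt{m-1}$ & $m-1$\\
\bottomrule
\end{tabular}
\caption{The growth rate $\lambda(m)$, for large $m$, at the two bounds of $\Con{nb}\_\sigma$. A dagger means that the regular expression obtained by exchanging $\up$ and $\dn$ has the same growth rates.}
\label{tab:synthesis}
\end{table}

\section{Conclusion}

For every regular expression and each of the six standard bounds, the growth rate of the extremal time series follows one of three regimes on each residue class of large domain sizes. The regime reflects how often these series change direction, and all three occur among the regular expressions of~\cite{ABS}. We have not treated the lower bound of $\Con{max\_width}\_\sigma$ or the upper bound of $\Con{min\_width}\_\sigma$. For value-dependent features, Proposition~\ref{prop:max} shows that at least one further regime exists, and their classification remains open.

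\end{document}
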